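# Kolmogorov Complexity and Training-Data Bounds for Semantic-Preserving Steganography

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that hides a payload by rewording a text must imitate a language that it does not know exactly. We determine how much it can hide from all detectors of Kolmogorov complexity at most $b$. Consider texts of $n$ independent sentences with $\ell$ bits of wording each, and let $\alpha$ be the ratio of the smallest to the largest permitted probability of a wording. Under size conditions stated below, the optimal worst-case payload of a stegosystem trained on $rb$ sentences is
$$\Theta\big(\ell\cdot\min\{n,\ r+\sqrt{\alpha n r}\}\big)\ \text{bits}.$$
The same law governs stegosystems of Kolmogorov complexity $rb$, up to constants when $\alpha=0$ and up to a factor $\log n$ otherwise. In particular, when $\alpha=0$, hiding $k$ bits takes a stegosystem of complexity $\Theta(bk/\ell)$.

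The upper bounds hold for every embedding method, with unlimited computation and shared key. They are attained by a threshold on perplexity. Within the factors above, perplexity is therefore a worst-case optimal detector for its description length.

## 1 Introduction

Language models can pass covert messages by changing how a text is worded while keeping what it says. A monitor of such traffic needs to know how many bits can get past it, and how this number changes when the sender is larger or better trained than the monitor.

Shportko [1] asked whether this kind of embedding has an unavoidable cost in Kolmogorov complexity, and whether a perplexity score such as Binoculars [2] can expose it. That paper proposes that the stegotext $M_2$ exceeds the covertext $M_1$ in complexity by about the complexity of the payload. Its argument needs $M_1$ to be recoverable from $M_2$: for the semantic description $S$, it infers $K(S\mid M_2)=O(1)$ from $K(M_2\mid S)=O(1)$. Without recoverability the inequality fails, since overwriting incompressible word choices with an incompressible payload leaves complexity essentially unchanged.

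We answer both questions by measuring the complexity of the stegosystem against that of the detector. The contributions are the following.

1. We bound, from above and below, the Kolmogorov complexity that a stegosystem needs in order to hide a given payload from all $b$-bit detectors (Theorem 4).
2. We determine, up to constants, the training data needed when the language is unknown. One stegosystem attains the bound for all languages in the class at once (Theorem 5).
3. We show that perplexity thresholds enforce both limits against arbitrary encoders (Section 5).

## 2 Related Work

**Information-theoretic steganography.** Secure embedding at a linear rate is possible when the source is known or can be sampled freely [3, 4, 5]. Ryabko and Ryabko [6] handle unknown finite-memory sources by rearranging covertexts, which does not keep each meaning in its place. The closest predecessor of Theorem 4 is their result that, for some sources, a perfectly secure linear-rate stegosystem must have exponential Kolmogorov complexity [7]. Dedić et al. [8] bound the number of samples used by black-box stegosystems. The laws below give the trade-off between payload, stegosystem size and detector size.

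**Square-root laws.** The classical square-root law assumes a particular kind of embedding, such as independent changes in a Markov cover [9]. Ker [10] lets the detector learn the source. Here the encoder is arbitrary and may itself learn.

**Distinguishers as predictors.** Our constructions follow the boosting and minimax proofs of the regularity lemma [11]. Black-box lower bounds for that lemma appear in [12], and sample bounds for single-sample distinguishers in [13]. Alvarez-Melis et al. [14] turn a single-sample distinguisher into a decrease in log-loss. Multi-sample distinguishers are reduced to single-sample quantities in [15, 16]. Lemma 8 is a tool of this kind, adapted to sparse rewriting. A hybrid argument would spend order $t^2$ boosting rounds to rewrite $t$ sentences, whereas we use order $\min\{t,t^2/(\alpha n)\}$.

**Other borrowed ideas.** Decoding by a hash follows [4, 17]. The entropy count in Section 4.4 is the one used for authentication and impersonation [18, 19]. Our hard languages resemble red-list watermarks [20]. Lemma 9 is the density-restoring partition of [21], used as in presampling arguments [22].

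## 3 Theoretical Results

**Notation.** We write $\log$ for the base-2 logarithm. A *sentence* is a pair $z=(s,x)$ of a meaning $s\in\{0,1\}^d$ and a wording $x\in\{0,1\}^\ell$. Put $q=2^\ell$. A *text* is a sequence of $n$ sentences. A *language* $P$ is a distribution on sentences, and the covertext is $M_1\sim P^n$. A *model* is a conditional distribution $Q(x\mid s)$. Its log-perplexity is
$$L_P(Q)=-\mathbb E_{(s,x)\sim P}\ln Q(x\mid s).$$
$K$ is prefix complexity conditional on $n,\ell,d,b$. The complexity of a function or randomized map on a finite set is that of its table of rational values.

**Definition 1 (Language Classes).** For an integer $1\le h\le\ell$, the class $\mathcal L(\alpha,h)$ consists of the languages with
$$\alpha2^{-h}\le P(x\mid s)\le 2^{-h}$$
for all $x$ and all $s$ of positive probability. We write $\mathcal L_\alpha=\mathcal L(\alpha,\ell-1)$.

Thus $\mathcal L(0,h)$ contains every language whose wordings have min-entropy at least $h$.

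**Definition 2 (Semantic-Preserving Stegosystem).** A $k$-bit stegosystem $\Sigma$ consists of a distribution on a finite set of shared keys, a randomized encoder and a decoder. The encoder receives four independent inputs: the key, a corpus drawn from $P^N$, the covertext $M_1$, and a uniform $k$-bit payload. It outputs a text $M_2$ with the same sequence of meanings as $M_1$. The decoder guesses the payload from the key and $M_2$. Its error probability is $\mathrm{err}$.

**Definition 3 (Detection).** A *detector* $T$ maps each text to a probability of flagging it. Its advantage is $\mathrm{Adv}=\mathbb E\,T(M_2)-\mathbb E\,T(M_1)$.

- $\Sigma$ is *$\delta$-secure* for $P$ if $\mathrm{err}+|\mathrm{Adv}|\le\delta$ for every $T$ with $K(T)\le b$.
- $T$ *breaks* $\Sigma$ if $\mathrm{err}+\mathrm{Adv}\ge1-\delta$.
- A *perplexity test* flags a text when $-\sum_i\ln Q(x_i\mid s_i)$, for a fixed model $Q$, exceeds a threshold that depends only on the meanings.

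Fix $\delta\in(0,1/2)$. Below, $c>0$ is a sufficiently small constant and $C$ a sufficiently large one. They depend only on $\delta$ and the universal machine. For $\alpha\in[0,1/4]$ and an integer $r\ge1$, put
$$t=\min\{n,\ r+\sqrt{\alpha nr}\}.$$
Throughout, we assume $n\le q$, $b\ge20n\ell$ and $t\ge C$. In particular, $n$ is large.

**Theorem 4 (Complexity Law).** *Suppose $15n\log(qb)\le d\le b/n$.*

*(a) Every $P\in\mathcal L_\alpha$ has a $\delta$-secure stegosystem with $K(\Sigma)\le rb$ and no corpus that carries at least $ct\ell$ bits.*

*(b) Let $\kappa=1$ if $\alpha=0$, and $\kappa=\lceil2\log n\rceil$ otherwise. For some $P\in\mathcal L_\alpha$, every stegosystem with $K(\Sigma)\le rb$, $N\le rb$ and $k\ge C\kappa t\ell$ is broken by a perplexity test of complexity at most $b$.*

**Theorem 5 (Data Law).** *Suppose $d\ge15\log(qb)$.*

*(a) For each $h$, one stegosystem with $N=rb$ carries at least $cth$ bits and is $\delta$-secure for every $P\in\mathcal L(\alpha,h)$.*

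*(b) Every stegosystem with $N\le rb$ and $k\ge Ct\ell$, of any complexity, is broken on some $P\in\mathcal L_\alpha$ by a perplexity test of complexity at most $b$.*

Parts (a) are proved in Section 4 and parts (b) in Section 5. Solving for $r$ gives the price of a payload.

**Corollary 6 (Cost of a Payload).** *Under the respective conditions on $d$, there are constants $c',C'>0$ such that the following hold for hiding at least $k$ bits $\delta$-securely.*

*(a) On $\mathcal L_0$, for $C'\ell\le k\le c'n\ell$, the worst-case complexity required and the corpus size required are both $\Theta(bk/\ell)$.*

*(b) On $\mathcal L_{1/4}$, for $C'\ell\sqrt n\le k\le c'n\ell$, the corpus size required is $\Theta\big(bk^2/(n\ell^2)\big)$.*

## 4 From Detectors to Stegosystems

To *rewrite at rate $\beta$ with $Q$* is to replace each wording, independently with probability $\beta$, by a sample from $Q(\cdot\mid s)$. A sentence from $P$ then has law
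$$P_\beta(s,x)=P(s)\big[(1-\beta)P(x\mid s)+\beta Q(x\mid s)\big].$$
For a detector $T$, define
$$\Delta=\mathbb E_{P_\beta^n}T-\mathbb E_{P^n}T,\qquad V=\frac{n\beta^2}{\max\{\alpha,\beta\}}.$$

### 4.1 Rewriting Carries a Payload

**Lemma 7.** *Let $Q\le2^{-h}$ with $h\ge1$. Put $k=\lfloor\beta nh/8\rfloor$ and $\zeta=2^{1-\beta n/16}$. There is a $k$-bit stegosystem with $\mathrm{err}\le\zeta$ and $|\mathrm{Adv}-\Delta|\le\zeta$ for all $P$ and $T$. Its key and decoder do not depend on $Q$. It is computable from $Q,\beta,h$ when these are rational.*

*Proof.* The key is a uniformly random linear map $\Psi:\mathbb F_2^{n\ell}\to\mathbb F_2^k$. The decoder applies $\Psi$ to the wordings. Fix a covertext, and let $Y$ be its wordings after rewriting. The encoder samples $Y$ conditioned on $\Psi Y$ being the payload. If that event has probability zero, it returns the covertext.

Under unconditioned rewriting, each wording changes with probability at least $\beta/2$. By the Chernoff bound, fewer than $\beta n/4$ change with probability at most $e^{-\beta n/16}$. Each of the other outcomes has probability at most $2^{-h\beta n/4}$.

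The leftover hash lemma [23] states that if $Y$ has min-entropy $m$, then $(\Psi,\Psi Y)$ is within total variation $\frac12 2^{(k-m)/2}$ of uniform. Applying it outside the exceptional event shows that our $(\Psi,\Psi Y)$ is within $\zeta$ of uniform.

The real experiment is therefore within $\zeta$ of one that samples $Y$ freely and declares $\Psi Y$ to be the payload. That experiment has no decoding error and has advantage $\Delta$. ∎

### 4.2 A Successful Detector Lowers Perplexity

**Lemma 8.** *Fix $\beta\in(0,1)$ and $\lambda>0$. There is a randomized procedure that takes $T$, $Q$ and $2n$ independent sentences from $P$, and returns a model $Q'$. If $P(x\mid s)\ge\alpha Q(x\mid s)$ throughout and $L_P(Q)<\infty$, then*
$$\mathbb E\big[L_P(Q)-L_P(Q')\big]\ge\lambda\Delta-30\lambda^2V.$$
*The model $Q'$ is specified by $Q$, $T$, a list of $2n$ sentences, $O(n^2\log n)$ further bits and a number $\eta\in[0,2\lambda n]$. Its loss is $2$-Lipschitz in $\eta$.*

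*Proof.*

*Step 1 (Construction).* Let $\omega=\arcsin\sqrt\beta$ and draw $U$ uniformly from $(0,1)$. Set
$$\gamma=\sin^2(\omega U),\qquad \eta=\lambda n\frac{d\gamma}{dU}=2\lambda n\omega\sqrt{\gamma(1-\gamma)}.$$
Rewrite the given sentences at rate $\gamma$. This yields a pool $Z_1,\dots,Z_{2n}$ of independent samples from $P_\gamma$.

A *frame* is a text with one uniformly chosen empty slot. Its other slots hold pool entries with a uniformly random list of distinct indices. Draw $n$ independent frames, and let $f(z)$ be the average of $T$ over them with $z$ in the empty slot. With $[\cdot]$ denoting clipping to $[-\frac12,\frac12]$, define
$$Q'(x\mid s)=Q(x\mid s)\Big(1+\sum_yQ(y\mid s)\big[\eta(f(s,y)-f(s,x))\big]\Big).$$
The clipped term is antisymmetric in $x,y$, so $Q'$ is a model. The last two claims of the lemma follow from this formula.

*Step 2 (Mean of the score).* Condition on $\gamma$. Let $\bar T$ be the average of $T$ over all orderings of its arguments, and let $\Phi(\gamma)=\mathbb E_{P_\gamma^n}T$. We have $\mathbb Ef(z)=\mathbb E\bar T(z,Z_1,\dots,Z_{n-1})$. Differentiating the product measure gives
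$$\Phi'(\gamma)=n\sum_z\big(P_1(z)-P_0(z)\big)\,\mathbb Ef(z).\tag{1}$$

*Step 3 (Variance of the score).* Let $F(z)$ be the mean of $f(z)$ given the pool, and let $\bar F=\mathbb E_{z\sim P_\gamma}F(z)$. Use the Hoeffding decomposition [24] under $P_\gamma^n$:
$$\bar T(z_1,\dots,z_n)=\sum_{A\subseteq[n]}T_{|A|}(z_A).$$
Each $T_j$ is symmetric and has mean zero in each argument. Writing $v_j=\mathbb ET_j^2$, orthogonality gives $\sum_{j\ge1}\binom njv_j=\operatorname{Var}\bar T\le\frac14$.

A frame contains $j$ specified pool entries with probability $p_j=\binom{n-1}j/\binom{2n}j\le2^{-j}$. Hence
$$F(z)-\bar F=\sum_{A\subseteq[2n],\ |A|<n}p_{|A|}\,T_{|A|+1}(z,Z_A).$$
For an independent $z\sim P_\gamma$ these terms are orthogonal, so
$$\mathbb E(F(z)-\bar F)^2=\sum_jp_j\binom{n-1}jv_{j+1}=\frac1n\sum_j(j+1)p_j\binom n{j+1}v_{j+1}\le\frac1{4n}.$$
Sampling $n$ frames adds variance at most $1/(4n)$. Thus
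$$\mathbb E(f(z)-\bar F)^2\le\frac1{2n}\qquad(z\sim P_\gamma).\tag{2}$$

*Step 4 (The gain).* Draw $(s,x)\sim P$ and $y\sim Q(\cdot\mid s)$, and put $\xi=\eta(f(s,y)-f(s,x))$. We have $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$, and $[\xi]\ge\xi-\xi^2/2$. Together with Jensen's inequality, these give
$$\mathbb E\big[L_P(Q)-L_P(Q')\big]\ge\mathbb E\xi-\tfrac32\mathbb E\xi^2.$$
By (1), $\mathbb E\xi=\lambda\int_0^1\Phi'(\gamma)\frac{d\gamma}{dU}\,dU=\lambda\Delta$.

Pointwise, $P_\gamma\ge(1-\gamma)P_0$ and $P_\gamma\ge\max\{\alpha,\gamma\}P_1$. By (2) and $\omega^2\le\pi^2\beta/4$,
$$\mathbb E[\xi^2\mid\gamma]\le\frac{\eta^2}n\Big(\frac1{\max\{\alpha,\gamma\}}+\frac1{1-\gamma}\Big)\le\frac{8\lambda^2n\omega^2\gamma}{\max\{\alpha,\gamma\}}\le2\pi^2\lambda^2V.$$
The lemma follows because $3\pi^2<30$. ∎

In both applications we take $\beta=\lfloor\varepsilon t\rfloor/n$ for a small constant $\varepsilon$. Note that $V=\min\{\beta n,\beta^2n/\alpha\}$, and that either $t\le2r$ or $t\le2\sqrt{\alpha nr}$. Therefore
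$$1/n\le V\le\min\{n,\,4\varepsilon r\}.\tag{3}$$
Once $\varepsilon$ is fixed, a large enough $C$ ensures $\zeta\le\delta/4$ and $k=\Omega(th)$ in Lemma 7.

### 4.3 A Short Program Suffices

*Proof of Theorem 4(a).* Let $\mathcal T$ contain every detector $T$ with $K(T)\le b$, together with its complement $1-T$. We build a rational model $Q$ with $0<Q\le2/q$ and $\Delta\le\delta/2$ for all $T\in\mathcal T$. The bound $Q\le2/q$ implies $P\ge\alpha Q$, so Lemma 8 applies at each stage. Start from the uniform model.

*Step 1 (Improving the model).* Suppose some $T\in\mathcal T$ has $\Delta>\delta/2$. Apply Lemma 8 with $\lambda=\delta/(120V)$. Some outcome lowers the loss by at least $\delta^2/(480V)$. Round its $\eta$ down to a multiple of $n^{-2}$. By (3), $\eta$ now takes $O(\log n)$ bits to describe, and the loss still falls by at least $\delta^2/(500V)$.

*Step 2 (Restoring the cap).* Replace $Q'$ by $Q''(x\mid s)=\min\{2/q,\ c_sQ'(x\mid s)\}$, where $c_s\ge1$ normalizes. Fix $s$ and put $g(x)=\max\{0,\ln(qc_sQ'(x)/2)\}$. Wherever $g>0$ we have $P(x\mid s)\le2/q=Q''(x)$. Hence
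$$\sum_xP(x\mid s)\ln\frac{Q''(x)}{Q'(x)}=\ln c_s-\mathbb E_{P(\cdot\mid s)}\,g\ \ge\ \ln c_s-\mathbb E_{Q''}\,g=\mathrm{KL}(Q''\|Q')\ge0.$$
So capping does not increase the loss.

*Step 3 (Counting bits).* The loss starts at $\ln q$ and stays at least $\ln(q/2)$ after each capping. The process therefore stops within $500V/\delta^2\le2000\varepsilon r/\delta^2$ rounds. Each round is described by
$$b+2n(d+\ell)+O(n^2\log n)=O(b)$$
bits, by the conditions on $d$. The stegosystem of Lemma 7 for the final model has complexity $O(\log n)+O(\varepsilon rb/\delta^2)$, which is at most $rb$ for small $\varepsilon$. It satisfies $\mathrm{err}+|\mathrm{Adv}|\le2\zeta+\delta/2\le\delta$. ∎

### 4.4 A Small Corpus Suffices

*Proof of Theorem 5(a).* With $\mathcal T$ as above, $|\mathcal T|\le2^{b+1}$.

*Step 1 (Passing to a prior).* Fix the key and decoder of Lemma 7. The encoders form a compact convex set, on which $\mathrm{err}+\mathrm{Adv}$ is affine for each pair $(P,T)$. By von Neumann's minimax theorem and compactness, it suffices to treat an arbitrary finitely supported prior on $\mathcal L(\alpha,h)\times\mathcal T$. We must find an encoder with $\mathbb E[\mathrm{err}+\mathrm{Adv}]\le\delta$ under that prior. Closure under complements then supplies the absolute value.

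*Step 2 (Choosing the training length).* Draw $(P,T)$ from the prior. Then draw $Z_0=(S_0,X_0),Z_1,Z_2,\dots$ independently from $P$. Write $Z^j=(Z_1,\dots,Z_j)$ and define, in nats,
$$H_j=H(X_0\mid S_0,Z^j),\qquad H_j^*=H(X_0\mid S_0,Z^j,T).$$
The sequence $H_j$ is nonincreasing and lies in $[0,\ell]$. Hence $\sum_{j=0}^N(H_j-H_{j+2n})\le2n\ell$. By exchangeability,
$$H_j-H_j^*\le I(T;Z_{j+1}\mid Z^j).$$
By the chain rule, the right-hand sides sum to at most $H(T)\le b+1$. So some $j\in\{0,\dots,N\}$ satisfies
$$H_j-H^*_{j+2n}\le\frac{2n\ell+b+1}{N+1}\le\frac2r.\tag{4}$$

*Step 3 (The encoder).* Use Lemma 7 with the model
$$Q(x\mid s)=\Pr[X_0=x\mid S_0=s,\ Z^j],$$
where $Z^j$ is the start of the corpus. Take $Q(\cdot\mid s)$ uniform where this is undefined. Elsewhere it is an average of conditionals from the class. Thus $Q\le2^{-h}$ and $P\ge\alpha Q$. Its expected loss is $H_j$.

*Step 4 (Bounding the advantage).* For the analysis, apply Lemma 8 to $T$, $Q$ and $Z_{j+1},\dots,Z_{j+2n}$. The resulting $Q'$ depends only on $T$, $Z^{j+2n}$ and independent coins. Its expected loss is therefore at least $H^*_{j+2n}$. By (4),
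$$\lambda\,\mathbb E\Delta-30\lambda^2V\le2/r\qquad\text{for all }\lambda>0.$$
Optimizing $\lambda$ and using (3) gives $\mathbb E\Delta\le\sqrt{240V/r}\le\sqrt{960\varepsilon}\le\delta/2$ for small $\varepsilon$. Thus $\mathbb E[\mathrm{err}+\mathrm{Adv}]\le2\zeta+\delta/2\le\delta$. ∎

**Interpretation.** This proof uses only the number of detectors. It applies to any fixed list of $2^b$ of them, computable or not. The list may contain thresholds on the Binoculars score, or on the Kolmogorov complexity of the text itself. Published model weights therefore add nothing to $b$. Only the part of the detector that is unknown to the sender counts.

## 5 Matching Perplexity Tests

We prove Theorems 4(b) and 5(b) together. Let $\varepsilon$ be a new small constant.

If $r>\varepsilon n/2$, then $k\ge Ct\ell\ge2n\ell$. Only $2^{n\ell}$ texts have the given meanings, so $\mathrm{err}\ge1-\delta$. The test that never flags then breaks the system.

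Assume from now on that $r\le\varepsilon n/2$. Let $\rho$ be the largest power of two with $\rho\le\varepsilon/r$, so that $1/\rho\le2r/\varepsilon\le n\le q$. The two proofs use these parameters.

- For Theorem 4(b), $R=1/(2\rho)$ and $\kappa$ is as stated there.
- For Theorem 5(b), $R=1$ and $\kappa=1$.

### 5.1 Languages with Hidden Rules

A language is specified by $R$ *rules* $\theta_1,\dots,\theta_R\in\{0,1\}^B$, where $B=\lfloor b/2\rfloor$. At each meaning, each rule makes a few wordings unlikely.

Let $\nu=5\ell+\lceil\log b\rceil$. Read $\theta_j$ as a polynomial over $\mathbb F_{2^\nu}$ of degree less than $B$ with coefficients in $\{0,1\}$. Meanings are uniform. The first $3\nu R\le d$ bits of a meaning $s$ are read as triples $(u_j,v_j,w_j)\in\mathbb F_{2^\nu}^3$. The *pattern* of rule $j$ at $s$ is the first $2\ell$ bits of
$$v_j\,\theta_j(u_j)+w_j.$$
For every fixed $\theta$, the terms $w_j$ make the $R$ patterns at a random meaning independent and uniform.

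Identify wordings with $\mathbb F_q$, and let $G$ be the set of the first $\rho q$ of them. A pattern $(a,e)\in\mathbb F_q^2$ *covers* the set $A_j(s)=\{x:ax+e\in G\}$ if $a\ne0$. If $a=0$, it covers nothing. For a uniform pattern and $x\ne y$,
$$\Pr[x\in A_j]\le\rho,\qquad\Pr[y\in A_j,\ x\notin A_j]=\rho(1-\rho).\tag{5}$$

Define
$$p(0)=\frac1q,\qquad p(m)=\frac{2\alpha}q\Big(2-\frac{\min\{m,\kappa\}}\kappa\Big)\quad(m\ge1).$$
Since $\alpha\le1/4$, the function $p$ is nonincreasing and
$$p(m)-p(m+1)\ge\frac{p(m)}{2\kappa}\qquad(0\le m<\kappa).\tag{6}$$

The language $P^\theta$ gives conditional probability $p(m)$ to a wording covered by $m\ge1$ rules. It spreads the remaining mass evenly over the uncovered wordings. At most $R\rho q\le q/2$ wordings are covered. Each uncovered wording therefore has probability between $1/q$ and $1/(q(1-R\rho))\le2/q$. Hence $P^\theta\in\mathcal L_\alpha$.

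**The tests.** Let $\mathrm{cnt}_j(M)$ be the number of sentences of $M$ whose wording is covered by rule $j$. On a covertext, this count is binomial. Its mean $\mu\le4\alpha\rho n$ does not depend on $\theta$ or $j$. For a large constant $\sigma$, the test $T_j$ flags $M$ when
$$\mathrm{cnt}_j(M)>\tau:=\mu+\sigma\sqrt\mu.$$
By Chebyshev's inequality, it flags a covertext with probability at most $\sigma^{-2}$. It is described by $\theta_j,j,\rho$ and $\lfloor\tau\rfloor$, so $K(T_j)\le B+O(\log n)\le b$.

To see that $T_j$ is a perplexity test, take the model that gives probability $1/(2q)$ to each wording in $A_j(s)$ and is uniform elsewhere. Given the meanings, its log-perplexity on a text is an increasing affine function of $\mathrm{cnt}_j$.

### 5.2 What the Stegosystem Can Know

Let $\theta$ be uniform, and let $\Lambda$ be a finite-valued random variable with $I(\theta;\Lambda)\le W$ bits.

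**Lemma 9.** *There is a function $\Gamma$ of $(\Lambda,\theta)$ that determines $\Lambda$, a set $J\subseteq[R]$ and the rules $\theta_J$, and has the following properties. First, $\mathbb E|J|\le2(W+2)/B$. Second, for every $E\subseteq[R]\setminus J$ and every value $v$,*
$$\Pr[\theta_E=v\mid\Gamma]\le2^{-B|E|/2}.\tag{7}$$

*Proof.* Fix $\Lambda$, and partition the support of $\theta$ greedily. At stage $i$, let $m_i$ be the remaining mass. Choose an inclusion-maximal set $J_i$ for which some event $\{\theta_{J_i}=v\}$ has probability at least $2^{-B|J_i|/2}$ within the remainder. The empty set always qualifies. Remove that event from the remainder as part $i$. Its mass is $\pi_i\ge m_i2^{-B|J_i|/2}$.

Let $\Gamma$ record $\Lambda$ and the part containing $\theta$. Maximality gives (7). Also $\sum_i\pi_i\log(1/m_i)\le\int_0^1\log(1/m)\,dm<2$. So the entropy of $\theta$, given this value of $\Lambda$, is at most
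$$\sum_i\pi_i\Big(\log\frac1{\pi_i}+B(R-|J_i|)\Big)\le BR+2-\frac B2\sum_i\pi_i|J_i|.$$
Its average over $\Lambda$ is at least $BR-W$, which gives the first property. ∎

Call the rules in $J$ *fixed* and the others *free*.

**Lemma 10.** *Let $S_1,\dots,S_n$ be fresh uniform meanings. Consider the joint law of $\Gamma$, these meanings, and the patterns of the free rules at these meanings. Replacing those patterns by independent uniform ones changes this law by $O(n^{-1/2})$ in total variation.*

*Proof.* Condition on $\Gamma$, and let $R'\le n$ be the number of free rules. Two distinct polynomials of degree less than $B$ agree at fewer than $B$ points. Two distinct values of a rule thus give the same pattern at a random meaning with probability at most
$$q^{-2}+B2^{-\nu}\le q^{-2}(1+n^{-3}).$$
For two fixed values of $\theta$, these events are independent across rules and sentences.

Take two independent copies of $\theta$ given $\Gamma$, and sum over the set $E$ of free rules on which they agree. By (7), all their free patterns coincide with probability at most
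$$\big(2^{-B/2}+q^{-2n}(1+n^{-3})^n\big)^{R'}.$$
The collision probability times $q^{2nR'}$ equals $1+\chi^2$, where $\chi^2$ is the divergence of the patterns from uniform, averaged over the meanings. Since $B\ge10n\ell$,
$$1+\chi^2\le\big(q^{-3n}+(1+n^{-3})^n\big)^n=1+O(1/n).$$
Total variation is at most $\frac12\sqrt{\chi^2}$. ∎

### 5.3 Every Large Payload Is Detected

*Proof of Theorems 4(b) and 5(b).* Draw $\theta$ uniformly and use the language $P^\theta$. Draw the index $j\in[R]$ of the test uniformly and independently. We may pad the corpus to exactly $rb$ sentences.

*Step 1 (The tested rule is probably free).* For Theorem 5(b), the stegosystem is fixed and $\Lambda$ is the corpus. Each $P^\theta$ has relative entropy at most $\log\frac1{1-\rho}\le2\rho$ bits from the uniform distribution. So we can take $W=2\rho rb$.

For Theorem 4(b), suppose the statement fails. Then each $\theta$ has a stegosystem $\Sigma_\theta$, within the stated bounds, that no $T_j$ breaks. Let $\Lambda$ consist of $\Sigma_\theta$ and the corpus. The former takes at most $2^{rb}$ values. Each corpus sentence adds at most one bit of information, because $P^\theta(x\mid s)\le2/q$. So we can take $W=2rb$.

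In both cases $W/R\le4\varepsilon b$. Lemma 9 gives
$$\Pr[j\in J]\le24\varepsilon+12/b.$$

*Step 2 (An ideal experiment).* Replace the free patterns at the covertext's meanings by independent uniform ones. Generate the wordings from the patterns as before, run the stegosystem, and compute the test from the same patterns. By Lemma 10, probabilities change by $O(n^{-1/2})$.

Let the *view* consist of $\Gamma$, $j$, the key, the payload, $M_1$ and $M_2$. The encoder sees the free patterns only through the wordings $X_1,\dots,X_n$ of $M_1$. Given the view, the free patterns are therefore independent across sentences. At sentence $i$, their law is the uniform law reweighted by the probability they assign to $X_i$.

Call the view *good* if $j$ is free and each $X_i$ is covered by fewer than $\kappa$ fixed rules. If $R=1$ or $\alpha=0$, the second condition holds whenever the first does. Otherwise, by (5) and $P^\theta(x\mid s)\le2/q$, it fails with probability at most $2n(R\rho)^\kappa\le2/n$.

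*Step 3 (Every change raises the expected count).* Fix a good view and a sentence whose wording was changed from $x$ to $y\ne x$. Let $m_0<\kappa$ be the number of fixed rules covering $x$. Let $m'$ be the number of rules other than $j$ covering $x$. Write $P(x)$ for the probability that the patterns assign to $x$, and $\mathbb E_0$ for expectation over uniform free patterns. By Bayes' rule,
$$\Pr[y\in A_j\mid\text{view}]-\Pr[x\in A_j\mid\text{view}]=\frac{\mathbb E_0\big[P(x)(\mathbf 1_{y\in A_j}-\mathbf 1_{x\in A_j})\big]}{\mathbb E_0P(x)}.$$

If $x\notin A_j$ then $P(x)\ge p(m')$. If $x\in A_j$ then $P(x)=p(m'+1)$. Under $\mathbb E_0$, the count $m'$ is independent of $A_j$, and $m'=m_0$ with probability at least $1-R\rho\ge\frac12$. By (5), (6) and monotonicity of $p$, the numerator is at least
$$\rho(1-\rho)\,\mathbb E_0\big[p(m')-p(m'+1)\big]\ge\frac{\rho\,p(m_0)}{8\kappa}.$$
The denominator is positive and at most $2p(m_0)$.

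Let $\mu_1,\mu_2$ be the means of $\mathrm{cnt}_j(M_1)$ and $\mathrm{cnt}_j(M_2)$ given the view. Let $\mathrm{dist}$ be the number of changed sentences. Summing over sentences gives, on good views,
$$\mu_2\ge\mu_1+\frac{\rho}{16\kappa}\,\mathrm{dist}.\tag{8}$$
This holds however the encoder coordinates its changes.

*Step 4 (Many changes are flagged).* In the ideal experiment, $\mathrm{cnt}_j(M_1)$ is still binomial with mean $\mu$. Its conditional mean $\mu_1$ thus has mean $\mu$ and variance at most $\mu$. So $\mu_1\ge\mu-\sigma\sqrt\mu$, except with probability at most $\sigma^{-2}$. Put
$$D=\frac{64\kappa\sigma(\sqrt\mu+\sigma)}\rho.$$
Since $\mu\le4\alpha\rho n$, $1/\rho\le2r/\varepsilon$ and $r\le n$, we have $D=O(\kappa t)$, with a constant depending on $\varepsilon$ and $\sigma$.

Consider a good view with this bound on $\mu_1$ and with $\mathrm{dist}\ge D$. By (8), $g:=\mu_2-\tau\ge2\sigma(\sqrt\mu+\sigma)$. Given the view, $\mathrm{cnt}_j(M_2)$ is a sum of independent indicators, so its variance is at most $\mu_2=\tau+g$. Using $\tau\le(\sqrt\mu+\sigma)^2$, Chebyshev's inequality gives
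$$\Pr[\mathrm{cnt}_j(M_2)\le\tau\mid\text{view}]\le\frac{\tau+g}{g^2}\le\sigma^{-2}.$$
Returning to the real experiment,
$$\Pr[\mathrm{dist}\ge D\text{ and }M_2\text{ is not flagged}]\le24\varepsilon+2\sigma^{-2}+O(n^{-1/2}).\tag{9}$$

*Step 5 (Few changes carry few bits).* Fix the stegosystem, the key and the covertext. At most $(nq)^{\lceil D\rceil}\le2^{2\ell\lceil D\rceil}$ texts have the same meanings and $\mathrm{dist}<D$. Each decodes to one payload, and the payload is uniform. Hence
$$\Pr[\mathrm{dist}<D\text{ and decoding succeeds}]\le2^{2\ell\lceil D\rceil-C\kappa t\ell}.\tag{10}$$

*Step 6 (Conclusion).* Combine (9), (10) and the false-alarm bound:
$$\mathbb E_{\theta,j}[\mathrm{err}+\mathrm{Adv}]\ge1-24\varepsilon-3\sigma^{-2}-O(n^{-1/2})-2^{2\ell\lceil D\rceil-C\kappa t\ell}.$$
Choose $\varepsilon$ small, then $\sigma$ large, then $C$ large. The right side is then at least $1-\delta$, so for some $\theta$ some $T_j$ breaks the stegosystem. This proves Theorem 5(b). It also contradicts the choice of the systems $\Sigma_\theta$, which proves Theorem 4(b). ∎

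## 6 Discussion and Conclusion

Semantic-preserving steganography does have an unavoidable worst-case cost in Kolmogorov complexity. The cost falls on the stegosystem, and it grows in proportion to the complexity of the detector. It can be paid in program bits or in training sentences.

The two terms of the law correspond to two kinds of evidence. A sender with $r$ times the monitor's resources can be ignorant of a rule that affects about a $1/r$ fraction of the wordings. If those wordings never occur naturally, about $r$ changes expose the sender. If they occur at relative frequency $\alpha$, the sender can also hide within the fluctuations of their count, which allows about $\sqrt{\alpha nr}$ changes. On the hard languages, a much smaller monitor thus holds the covert rate to $o(1)$ as long as $r=o(n)$ in the data law. Once $r$ is of order $n$, a linear payload passes every $b$-bit detector on every language in the class.

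**Limitations.** Sentences are independent, meanings are preserved exactly, and the detector is passive and does not see the sender's corpus. The upper bounds concern worst-case languages, and we do not claim that natural language is among them. The encoders are not shown to be efficient. Theorem 4 assumes long meanings, and for $\alpha>0$ it leaves a gap of a factor $\log n$.

**Future work.** It remains to close that gap, to treat detectors whose description is shorter than the text, and to find the law for dependent sentences and for polynomial-time encoders.

## References

1. A. Shportko. Kolmogorov complexity bounds for LLM steganography and a perplexity-based detection proxy. arXiv:2603.21567, 2026.
2. A. Hans et al. Spotting LLMs with Binoculars: zero-shot detection of machine-generated text. ICML, 2024.
3. C. Cachin. An information-theoretic model for steganography. *Information and Computation*, 2004.
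4. N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. CRYPTO, 2002.
5. Y. Wang, P. Moulin. Perfectly secure steganography: capacity, error exponents, and code constructions. *IEEE Trans. Inf. Theory*, 2008.
6. B. Ryabko, D. Ryabko. Constructing perfect steganographic systems. arXiv:0809.1593.
7. B. Ryabko, D. Ryabko. Using Kolmogorov complexity for understanding some limitations on steganography. arXiv:0901.4023.
8. N. Dedić, G. Itkis, L. Reyzin, S. Russell. Upper and lower bounds on black-box steganography. *J. Cryptology*, 2009.
9. T. Filler, A. Ker, J. Fridrich. The square root law of steganographic capacity for Markov covers. Proc. SPIE, 2009.
10. A. Ker. The square root law in stegosystems with imperfect information. Information Hiding, 2010.
11. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
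12. Y.-H. Chen, K.-M. Chung, J.-J. Liao. On the complexity of simulating auxiliary input. EUROCRYPT, 2018.
13. L. Hu, C. Peale, O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536.
14. D. Alvarez-Melis, V. Garg, A. Kalai. Why GANs are overkill for NLP. arXiv:2205.09838.
15. C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC, 2025.
16. C. Dwork, P. Tankala. Supersimulators. arXiv:2509.17994; superseded by arXiv:2511.03653.
17. J. Fridrich, M. Goljan, P. Lisoněk, D. Soukal. Writing on wet paper. *IEEE Trans. Signal Processing*, 2005.
18. U. Maurer. Authentication theory and hypothesis testing. *IEEE Trans. Inf. Theory*, 2000.
19. M. Naor, G. Rothblum. Learning to impersonate. ICML, 2006.
20. J. Kirchenbauer et al. A watermark for large language models. ICML, 2023.
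21. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
22. S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. EUROCRYPT, 2018.
23. J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Computing*, 1999.
24. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
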